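# Hausdorff Vector Set Search without a Linear Scan: A Sharp Trade-off between Space, Time and Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ vector set search asks for the $k$ sets closest to a query set in Hausdorff distance, among $n$ sets of at most $m$ vectors in $\mathbb R^d$. Li, Wang, Chen, Chen and Peng proved that a linear scan of hash codes finds them under an all-pairs separation hypothesis. We give an index that needs no hypothesis for correctness and replaces the scan by a sublinear filter. Let $M=\max\{m,\log_2 n,3\}$, and fix $\sigma>0$, $\rho\in[0,1)$ and $\varepsilon>0$. The index has size $\tilde O(nmd+M^{1+\varepsilon}n^{1+\sigma})$ and returns the exact top $k$ with high probability. Filtering takes time $\tilde O(M^{1+\varepsilon}n^{\rho}+M^{2+\varepsilon}d)$. It leaves only sets within a factor

$$c=(4+\varepsilon)\log_\Lambda\ln M+O(1)$$

of the $k$-th distance, where $\sqrt\sigma+\sqrt{\rho\Lambda}=\sqrt{\Lambda-1}$. We also prove that the leading term $4\log_\Lambda\ln m$ is optimal for data-dependent search trees, for every such $\sigma$ and $\rho$.

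## 1. Introduction

In vector set search, both the stored objects and the queries are sets of vectors. Li et al. [1] study the problem under the Hausdorff distance. Their main result, Theorem 4, states that $O(\log(nm^2/\delta))$ hash functions recover the top $k$ sets with probability $1-\delta$. It assumes that the *smallest* pairwise similarity between the query and a top-$k$ set exceeds the *largest* pairwise similarity between the query and any other set. The algorithm it analyzes compares the query with all $n$ sets.

**Applications.** An author can be represented by embeddings of papers, and a product by embeddings of photographs [1]. Such sets can contain hundreds of vectors with little in common, and then the separation hypothesis fails easily.

*Example 1. Let $Q=V_1=\{e_1,e_2\}$ and $V_2=\{e_3,e_4\}$. The Hausdorff distances from $Q$ are $0$ and $\sqrt2$. Yet the smallest similarity between $Q$ and $V_1$ equals the largest between $Q$ and $V_2$, so the theorem of [1] does not apply.*

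**Motivation.** We want an index that is correct on every database and whose speed depends on the Hausdorff distances themselves. We also want to know how large a gap in these distances is needed for given space and query time.

**Challenges.** A single vector can make a set far from the query, so sampling vectors or averaging their codes loses the relevant information. Embedding the sets into $\ell_\infty$ keeps this information, but the distortion multiplies the required gap, and low distortion costs many coordinates. Finally, each query decides for itself whether copying data or exploring several branches is cheaper, while the index must be built in advance.

**Contributions.**

- We route a Hausdorff query to a single $\ell_\infty$ query with $\tilde O(M^{1+\varepsilon})$ coordinates. The approximation factor grows only by an *additive* constant, in every dimension $d$ (Section 4.1.2).
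- We give an $\ell_\infty$ tree that balances copying against branching along every path. It attains the curve $\sqrt\sigma+\sqrt{\rho\Lambda}=\sqrt{\Lambda-1}$ (Section 4.1.3).
- We deduce exact top-$k$ search with no separation hypothesis. For $\rho=0$, the filtering time is polylogarithmic in $n$ (Theorem 6).
- We prove a lower bound for search trees that matches the leading constant of $c$ along the whole curve (Theorem 9).

## 2. Related Work

**Single-Vector Search.** Andoni, Laarhoven, Razenshteyn and Waingarten [2] obtain the Euclidean trade-off $\sqrt\rho+\alpha\sqrt\sigma=\sqrt{1-\alpha^2}$ with $\alpha=1-1/c^2$. Our curve has the same shape, with $\alpha=\Lambda^{-1/2}$, which is roughly $(\ln m)^{-2/c}$. We use the Gaussian grid hash of Datar et al. [3]. Storing a vector in several buckets to save query time appears in [2, 4].

**Vector Set Search.** DESSERT [5] and BioVSS [1] have guarantees for a linear scan, and their faster filters have no worst-case recall guarantee. MUVERA [6] and the lower bounds of [7] concern Chamfer similarity.

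The closest earlier work is by Farach-Colton and Indyk [8], who embed Hausdorff metrics into $\ell_\infty$ and search there. Their number of coordinates is exponential in $d$, or a power of the size of a finite ground space. Applying a random projection first is a natural route to a factor of order $\log\log M$. On that route, however, the degree of the polynomial in $m$ grows without bound as the distortion tends to one. To our knowledge, no earlier result gives the sharp factor, the optimal curve, or an additive loss with nearly linearly many coordinates.

**Search in $\ell_\infty$ and Lower Bounds.** Indyk [9] obtains approximation $4\log_{1+\sigma}\log K+O(1)$ in $\ell_\infty^K$ with space about $n^{1+\sigma}$, and extends the method to max-products in [10]. Our peeling procedure is based on his cuts, and for $\rho=0$ our inner tree is essentially his. Chan [11] studies low-space $k$-d trees, and White and Zhang [12] study very large $K$.

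Andoni, Croitoru and Pătraşcu [13] show that the order $\log\log K$ is necessary for decision trees; see also [14]. Our hard instance refines their doubly exponential distribution. We take the use of hypercontractivity with Hölder's inequality from [2], and the restriction to short descriptions from [15].

## 3. Definitions & Preliminaries

### 3.1 Problem Definition

The database is $V_1,\dots,V_n$. These sets and the query $Q$ are nonempty, and each contains at most $m$ vectors from the unit ball of $\mathbb R^d$.

**Definition 1 (Hausdorff Distance).** With $\operatorname{dist}(x,V)=\min_{v\in V}\|x-v\|_2$, put

$$\operatorname{Haus}(Q,V)=\max\Big\{\max_{q\in Q}\operatorname{dist}(q,V),\ \max_{v\in V}\operatorname{dist}(v,Q)\Big\}.$$

**Definition 2 (Top-$k$ Search).** The task is to return $k$ database sets of smallest distance to $Q$, with ties broken arbitrarily and failure probability at most $\delta$. Let $r_k$ be the $k$-th smallest distance. For a resolution $r_0\in(0,1]$, let $n_c$ be the number of sets within distance $c\max\{r_k,r_0\}$ of $Q$.

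**Definition 3 (Filter).** An $(r,c)$-filter reports each set within distance $r$ of the query with probability at least $1/2$. It never reports a set at distance greater than $cr$.

**Definition 4 (Trade-off Base).** For $\sigma>0$ and $\rho\in[0,1)$, let $\Lambda=\Lambda(\sigma,\rho)>1$ be the unique positive solution of

$$\Lambda(1-\rho)=1+\sigma+2\sqrt{\sigma\rho\Lambda}.\tag{1}$$

Equivalently, $\sqrt\sigma+\sqrt{\rho\Lambda}=\sqrt{\Lambda-1}$. The function $\Lambda$ is continuous, and $\Lambda(\sigma,0)=1+\sigma$.

### 3.2 Analysis of the Separation Hypothesis

Suppose the hypothesis of [1] holds. Choose any $q\in Q$ and any representative $v_i\in V_i$. The top $k$ sets are then exactly those whose representatives are most similar to $q$, with at least the same margin. Hence these instances can already be handled by a single-vector index. The rest of the paper treats arbitrary instances.

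## 4. Proposed Index

### 4.1 Overview of the Algorithm

We build an $(r,c)$-filter, scaling so that $r=1$. An *outer tree* leads the query to a subfamily that can be described by distances to a few landmarks. An *inner tree* then searches these distance vectors in $\ell_\infty$.

Fix $\sigma$, $\rho$ and $\varepsilon\in(0,1]$. Constants may depend on these three numbers, and we may assume that $M$ exceeds a large constant.

| Notation | Description |
|---|---|
| $S$ | Family of sets at the current node |
| $\mu(E)$ | Number of sets in $E$ divided by the number in $S$ |
| $E,\ E^+$ | Sets deleted by a test, and their enlargement |
| $X,\ K$ | Landmarks and their number |
| $z=(z_1,z_2)$ | Accumulated excess of time and of space |

#### 4.1.1 Peeling

A *feature* is a real function $g$ of a vector set, and a *test* is a pair $(g,t)$. Peeling maintains a remainder $S'$, initially $S$. Each test determines

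$$E=\{V\in S':g(V)<t\},\qquad E^+=\{V\in S':g(V)<t+2\}.$$

While some test with $E\ne\emptyset$ *qualifies*, under rules given below, we append it to a list, record its current $E$ and $E^+$, and delete $E$ from $S'$. The normalization of $\mu$ stays fixed. Each test is listed at most once, and the recorded families $E$ are disjoint.

A query *triggers* $(g,t)$ if $g(Q)<t+1$. Empty children are never stored, and a branch of the search that enters one ends.

#### 4.1.2 The Outer Tree

Let $J$ be the least positive integer with $(3/\sigma)(1+\sigma)^{-J}\le\varepsilon/2$. Set

$$R=2J+2,\quad w=(36/\varepsilon)^2R,\quad a=6(w+2R),\quad \ell=\lceil5\log_2M\rceil,\quad \tau=M^{-3/\sigma}.$$

Thus $R$, $w$ and $a$ are constants. For each depth, independently draw an $\ell\times d$ standard Gaussian matrix $G$ and a uniformly shifted grid of side $w$ in $\mathbb R^\ell$. Each grid cell $C$ gives the feature

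$$g_C(V)=\frac1{2\ell}\min_{v\in V}\operatorname{dist}_1(Gv,C),$$

where $\operatorname{dist}_1$ is the $\ell_1$ distance. A node with family $S$ is built in three steps.

1. Peel with the tests $(g_C,t)$ for $t\in\{2,4,\dots,2J\}$. A test qualifies if $\mu(E^+)>\tau$ and $\mu(E^+)^{1+\sigma}\le2^{-2-\sigma}\mu(E)$. Each listed test gets a child with family $E^+$.
2. Let $S_C$ consist of the remaining sets with $g_C<2$. Call $C$ *light* if $\mu(S_C)\le\tau$. Each light cell gets a child with family $S_C$.
3. Sample $\lceil6M^\varepsilon\ln M\rceil$ sets from $S$ uniformly and independently. Let $X$ be their union, so that $K=|X|=\tilde O(M^{1+\varepsilon})$ and $K\le M^3$. Call a set *covered* if all its vectors are within $a+1$ of $X$. Build an inner tree on the points $f(V)=(\operatorname{dist}(p,V))_{p\in X}$ for the covered $V\in S$.

The query applies the first available rule.

1. If it triggers a listed test, it moves to the child of the earliest one.
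2. If some $Gq$ with $q\in Q$ lies in a light cell, it takes the first such $q$ and moves to that cell's child.
3. If $Q$ is covered, it searches the inner tree with $f(Q)$. Otherwise it stops.

#### 4.1.3 The Inner Tree

Let $j=\lceil\log_\Lambda\ln M\rceil+j_0$ and $\kappa=(3/4)^\sigma$. The constants $i_0$ and $\gamma$ below are fixed in Lemma 2, and then $j_0$ is fixed in Lemma 3.

At a node with family $S$, let $\bar f$ be a coordinatewise median. Peel with the $2K$ features $\pm(f_p-\bar f_p)$ and the thresholds $t\in\{-2j-2,-2j,\dots,-2\}$. A test qualifies

- with *class* $0$, if $\mu(E^+)^{1+\sigma}\le\kappa\mu(E)$, or if $t=-2j-2$ and $\mu(E^+)\le(1-\kappa)/(4K)$;
- otherwise with class $i=\lfloor\ln(1/\mu(E))\rfloor$, if $\rho>0$, $i_0\le i\le\gamma\ln M$ and $\mu(E^+)\le e^{-i/\Lambda}$.

A deleted set inherits the class of the test that deleted it. The final remainder is the *core*.

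Each listed test gets one child. A *narrow* child has family $E$. A *wide* child has the members of $E^+$ whose class equals that of the test.

The choice depends on a state $z\in\mathbb R^2$, which is $0$ at the root. Write $z^+$ for its coordinatewise positive part. Choose $u_1,u_2\ge0$ with

$$u_1+u_2=2\sqrt{\sigma\rho\Lambda},\qquad z_1^+u_1\le\sigma\Lambda z_2^+,\qquad z_2^+u_2\le\rho z_1^+.\tag{2}$$

If both coordinates of $z^+$ are positive, this is possible because $\sigma\Lambda z_2^+/z_1^++\rho z_1^+/z_2^+\ge2\sqrt{\sigma\rho\Lambda}$. If $z_1^+=0$, take $u_2=0$. In the remaining case, take $u_1=0$.

A test of class $0$ gets a wide child with state $z$. For a test of class $i>0$, put $h=i/\Lambda$. Independently with probability $e^{-(\rho\Lambda+u_1)h}$, it gets a wide child with state $z+h(-\rho,u_2)$. Otherwise it gets a narrow child with state $z+h(u_1,-\sigma\Lambda)$.

At a visited node, the query does the following.

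1. It reports the core if $\|f(Q)-\bar f\|_\infty\le2j+3$.
2. For each class, it visits the children of the triggered tests in list order, up to and including the first wide one.

### 4.2 Theoretical Analysis of Correctness and Cost

**Assumptions.** We use a real RAM with the floor function and random sampling. The query is independent of the random choices of the index. The notation $\tilde O$ hides powers of $\log(nM/(\delta r_0))$. Nothing is assumed about the distances in the database.

#### 4.2.1 Properties of Peeling

**Lemma 1.**

(a) *Suppose $|g(Q)-g(V)|\le1$ for all features $g$. If a test deletes $V$, then $Q$ triggers it. Moreover, $V\in E^+$ for every triggered test that was listed while $V$ was in the remainder.*

(b) *Fix $g$, and for the final remainder put $y_t=-\ln\mu\{V\in S':g(V)<t\}$. If $y_t<\infty$ and $(g,t)$ violates $\mu(E^+)^{1+\sigma}\le\kappa'\mu(E)$, then*

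$$y_{t+2}-y^*<\frac{y_t-y^*}{1+\sigma},\qquad\text{where }y^*=\frac{\ln(1/\kappa')}{\sigma}.$$

*Proof.* If $g(V)<t$, then $g(Q)<t+1$. If $g(Q)<t+1$, then $g(V)<t+2$. This proves (a). Part (b) follows by taking logarithms. ∎

Up to logarithmic factors, peeling takes time linear in the number of tests plus the initial total size of the families $E^+$. We keep two counters per test and a list of the qualifying tests, and update them at each deletion. In the outer tree, only tests with nonempty $E^+$ are represented.

#### 4.2.2 Bounds for the Inner Tree

**Lemma 2.** *An inner tree on $N$ points has expected size and construction time $\tilde O(KM^\varepsilon N^{1+\sigma+2\varepsilon})$. Its expected query time is $\tilde O(KM^\varepsilon N^{\rho+2\varepsilon})$ plus the output size. For $\rho=0$, these bounds improve to $\tilde O(KN^{1+\sigma})$ and $\tilde O(K)$.*

*Proof.* Every $E^+$ lies strictly on one side of a median, so the depth is at most $\log_2N$. A node costs $\tilde O(K|S|)$ to build and $O(Kj)$ to visit, apart from output. The tests of class $0$ satisfy

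$$\sum\mu(E^+)^{1+\sigma}\le\kappa+2K\cdot\frac{1-\kappa}{4K}=\frac{1+\kappa}2<1,$$

and a query visits at most one of their children. This settles the case $\rho=0$.

For $\rho>0$, give each node the weights

$$A=|S|^{\rho+\varepsilon}e^{-z_1},\qquad B=|S|^{1+\sigma+\varepsilon}e^{-z_2}.$$

Consider a class $i=\Lambda h>0$. It has at most $e^{i+1}$ tests, since their families $E$ are disjoint. The number of narrow children visited before the first wide one is dominated by a geometric variable. Equations (1) and (2) give $\Lambda-\rho\Lambda-u_1=1+\sigma+u_2$. We therefore have the following upper bounds.

| Child | Relative size | Expected number built | Expected number visited |
|---|---|---|---|
| Narrow | $e^{-\Lambda h}$ | $e^{\Lambda h+1}$ | $e^{(\rho\Lambda+u_1)h}$ |
| Wide | $e^{-h}$ | $e^{(1+\sigma+u_2)h+1}$ | $1$ |

After the changes of state are included, the visited children of class $i$ have expected total $A$-weight at most $2e^{-\varepsilon h}A$. All children of class $i$ have expected total $B$-weight at most $2e^{1-\varepsilon h}B$. Choose $i_0\ge1$ so that

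$$\max\Big\{2^{-\rho},\frac{1+\kappa}2\Big\}+\sum_{i\ge i_0}2e^{1-\varepsilon i/\Lambda}\le1.$$

By induction, at each depth the visited nodes have expected total $A$-weight at most $N^{\rho+\varepsilon}$, and all nodes have expected total $B$-weight at most $N^{1+\sigma+\varepsilon}$.

It remains to bound the states, for which we use Blackwell's approachability argument [16]. By (2), each increment $\Delta$ satisfies $\langle z^+,\Delta\rangle\le0$. Also $\|\Delta\|_2^2\le C_0h^2$ for some $C_0=C_0(\sigma,\rho)$. Hence

$$\|(z+\Delta)^+\|_2^2\le\|z^++\Delta\|_2^2\le\|z^+\|_2^2+C_0h^2.$$

Each such step shrinks the family by a factor of at least $e^h$, so $\sum h\le\ln N$ along a path. Each $h$ is at most $\gamma\ln M$. With $\gamma=\varepsilon^2/C_0$, we obtain

$$\|z^+\|_2\le\varepsilon\sqrt{\ln M\ln N}\le\varepsilon\ln(MN).$$

Thus every node satisfies $1\le(MN)^\varepsilon A$ and $|S|\le(MN)^\varepsilon B$. Summing over nodes and depths proves the lemma. ∎

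**Lemma 3.** *The inner tree reports every stored $V$ with $\|f(Q)-f(V)\|_\infty\le1$, and none with $\|f(Q)-f(V)\|_\infty>4j+5$. No set is reported twice.*

*Proof.* We first show that the core lies within $2j+2$ of $\bar f$. Otherwise, some feature $g$ has $y_{-2j-2}<\infty$ in the final remainder. Its outermost test does not qualify, so

$$y_{-2j}<\ln\frac{4K}{1-\kappa}=O(\ln M).$$

Follow the nonincreasing sequence $y_{-2j},y_{-2j+2},\dots,y_0$. Lemma 1(b) applies at each of its $j$ steps, with $y^*=\ln(4/3)$.

If $\rho=0$, then $\Lambda=1+\sigma$, and the sequence falls below $\ln2$ within $\log_\Lambda\ln M+O(1)$ steps.

If $\rho>0$, it falls below $\gamma\ln M$ within $O(1)$ steps. From then on, while $y_t\ge i_0$, the failure of the second qualifying rule gives $y_{t+2}<\lfloor y_t\rfloor/\Lambda\le y_t/\Lambda$. So the sequence falls below $i_0$ within $\log_\Lambda\ln M+O(1)$ steps, and below $\ln2$ after $O(1)$ more.

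For a large enough $j_0$, we get $y_0<\ln2$ in both cases. Then more than half of $S$ lies strictly on one side of a median, which is impossible.

Consequently, every reported set is within $(2j+2)+(2j+3)$ of $f(Q)$, and every core set within $1$ of $f(Q)$ is reported.

Now suppose that $V$ is within $1$ of $f(Q)$ and is deleted at a visited node. By Lemma 1(a), its own test is triggered. Either the query visits that test's child, or it stops at an earlier wide child of the same class. Both children contain $V$, so induction shows that $V$ is reported.

Finally, a wide child contains no set deleted before its test was listed. Hence the core and the visited children of a node are pairwise disjoint, and no set is reported twice. ∎

#### 4.2.3 Bounds for the Outer Tree

Call a cell $C$ *active* for a vector $v$ if $\operatorname{dist}_1(Gv,C)<2R\ell$. Say that $q$ and $v$ *collide* if $\|Gq-Gv\|_1\le(w+2R)\ell$.

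**Lemma 4.** *For fixed vectors $q$ and $v$, the following hold.*

(a) *If $\|q-v\|_2\le1$, then $\Pr[\|Gq-Gv\|_1>2\ell]\le M^{-5}$.*

(b) *If $\|q-v\|_2>a$, then they collide with probability at most $M^{-5}$.*

(c) *The expected number of active cells of $v$ is at most $M^\varepsilon$, and the number is always $M^{O(1)}$. Given $Gv$, they can be listed in time $O(\ell)$ each.*

*Proof.* (a) A standard Gaussian $Z$ has $\mathbb Ee^{|Z|}\le2e^{1/2}$. Markov's inequality bounds the probability by $(2e^{-3/2})^\ell\le2^{-\ell}$.

(b) The density of $G(q-v)$ is at most $(a\sqrt{2\pi})^{-\ell}$. The $\ell_1$ ball of radius $(w+2R)\ell$ has volume $(2(w+2R)\ell)^\ell/\ell!\le(2e(w+2R))^\ell$. The product is at most $2^{-\ell}$.

(c) For $\theta>0$, the number of active cells is at most

$$e^{2R\ell\theta}\prod_{s=1}^{\ell}\sum_Ie^{-\theta\operatorname{dist}((Gv)_s,I)},$$

where $I$ ranges over the grid intervals of coordinate $s$. This is always $e^{O(\ell)}$ for constant $\theta$. Given $G$, the factors are independent, each with mean $1+2/(\theta w)$. Taking $\theta=(Rw)^{-1/2}$ and using $\ell\le9\ln M$ bounds the mean by $\exp(4\ell\sqrt{R/w})\le M^\varepsilon$.

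To list the cells, choose intervals one coordinate at a time within the distance budget. Every partial choice extends to an active cell. ∎

**Lemma 5.** *The outer tree is a $(1,c)$-filter with $c=4j+2a+7=4\log_\Lambda\ln M+O(1)$. Its depth is at most $\log_2n$, and $\mathbb E\sum|S|^{1+\sigma}\le2n^{1+\sigma}$, where the sum is over its nodes.*

*Proof.* **Size.** Every child has $\mu\le1/2$, which gives the depth. The children of listed tests satisfy $\sum\mu(E^+)^{1+\sigma}\le1/4$. The hash at a given depth is independent of the families at that depth. Hence Lemma 4(c) gives

$$\mathbb E\sum_{C\text{ light}}\mu(S_C)^{1+\sigma}\le\tau^\sigma mM^\varepsilon\le\tfrac14.$$

So the expected sum of $|S|^{1+\sigma}$ at least halves from one depth to the next.

**Reported sets.** Let $Q$ and $V$ be covered. For $q\in Q$, choose $p\in X$ within $a+1$ of $q$. Then

$$\operatorname{dist}(q,V)\le a+1+f_p(V)\le2(a+1)+\|f(Q)-f(V)\|_\infty.$$

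The same bound holds with $Q$ and $V$ exchanged. By Lemma 3, every reported set has $\operatorname{Haus}(Q,V)\le c$.

**Recall.** Let $\operatorname{Haus}(Q,V)\le1$. Give each vector of either set a partner within distance $1$ in the other. Condition on the query having reached a node with $V\in S$, and consider three bad events there.

- Some partner pair has $\|Gq-Gv\|_1>2\ell$. This has probability at most $2mM^{-5}$.
- For some $q\in Q$, more than $M^{-\varepsilon}|S|/2$ sets contain a vector that collides with $q$ and is farther than $a$ from it. By Markov's inequality, this has probability at most $2m^2M^{\varepsilon-5}$.
- Some $q\in Q$ is within $a$ of at least $M^{-\varepsilon}|S|/2$ sets, but none of them is sampled. This has probability at most $mM^{-3}$.

The total is at most $5M^{-2}$. Suppose that none of these events occurs. Then $|g_C(Q)-g_C(V)|\le1$ for all cells $C$.

If the first query rule applies, Lemma 1(a) puts $V$ in the chosen child. Otherwise $V$ was never deleted. If the second rule then applies at a cell $C$, we have $g_C(V)\le1$, so $V\in S_C$.

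In the remaining case, every $Gq$ lies in a cell $C$ that is not light. For the feature $g_C$, this means $y_2<(3/\sigma)\ln M$. All its tests have $\mu(E^+)>\tau$ and none qualifies. Applying Lemma 1(b) $J$ times gives

$$y_R\le O(1)+(\varepsilon/2)\ln M\le\varepsilon\ln M.$$

Since $C$ has $\ell_1$ diameter $w\ell$, at least $M^{-\varepsilon}|S|$ sets contain a vector colliding with $q$. The last two bad events do not occur, so $\operatorname{dist}(q,X)\le a$.

Thus both $Q$ and $V$ are covered. The triangle inequality gives $\|f(Q)-f(V)\|_\infty\le1$, so $V$ is reported by Lemma 3. The path has at most $2M$ nodes, and the failure probability is at most $10/M\le1/2$. ∎

#### 4.2.4 Guarantee for Top-$k$ Search

**Theorem 6.** *Fix $\sigma>0$, $\rho\in[0,1)$ and $\varepsilon>0$. There is a factor*

$$c=(4+\varepsilon)\log_{\Lambda(\sigma,\rho)}\ln M+O(1)$$

*such that every database has an index of expected size $\tilde O(nmd+M^{1+\varepsilon}n^{1+\sigma})$, built in expected time $\tilde O(M^{2+\varepsilon}d\,n^{1+\sigma})$, with the following guarantees for every $Q$ and $k$.*

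(a) *With probability at least $1-\delta$, it returns the exact top $k$ sets. The expected time is*

$$\tilde O\big(M^{1+\varepsilon}n^\rho+M^{2+\varepsilon}d+n_c\,m^2d\big).$$

(b) *With probability at least $1-\delta$, a faster query returns $k$ sets within distance $c\max\{r_k,r_0\}$. Its expected time is $\tilde O(M^{1+\varepsilon}n^\rho+M^{2+\varepsilon}d+k)$.*

*For $\rho=0$, the coefficient $4+\varepsilon$ can be replaced by $4$.*

*Proof.* **One filter.** Take a small $\varepsilon'>0$. If $\rho>0$, use the construction with parameters $(\sigma-2\varepsilon',\rho-2\varepsilon',\varepsilon')$. If $\rho=0$, use $(\sigma,0,\varepsilon')$. By Lemma 5 and the continuity of $\Lambda$, the resulting factor $c'$ has the stated form.

At an outer node, hashing and peeling cost $\tilde O(m(d+M^{\varepsilon'}))$ per set in expectation, and computing $f(V)$ costs $O(Kmd)$. Vectors are stored once and referenced by pointers. Summing these costs and the bound of Lemma 2 over the nodes, by Lemma 5, gives the size and construction time.

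A query finds its earliest triggered outer test by looking up its active cells in a dictionary. It follows one outer path and makes at most one inner query. Its expected cost is therefore $\tilde O(M^{1+\varepsilon}n^\rho+M^{2+\varepsilon}d)$ plus the output size.

**Combining the radii.** Use the radii $r_0(1+1/c')^s$ for $s=0,1,\dots$, up to the first that is at least $2$. Build $\lceil\log_2(n^2/\delta)\rceil$ independent filters for each radius, and put $c=c'+1$.

Let $r^*$ be the first radius with $r^*\ge r_k$. Then $c'r^*\le c\max\{r_k,r_0\}$. Fix a valid top-$k$ answer. The filters at $r^*$ report all of it, except with probability at most $\delta/n$.

For (a), process the radii in increasing order, computing the exact distance of each newly reported set. After finishing a radius $r$, stop if $k$ sets within $r$ are known, and return the closest $k$. The search cannot stop before $r^*$. On the good event, it stops at $r^*$ with a correct answer, having evaluated at most $n_c$ sets. Otherwise it evaluates at most $n$ sets, which adds $\tilde O(m^2d)$ to the expected time.

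For (b), skip the evaluations and stop as soon as $k$ distinct sets have been reported. On the good event this happens no later than radius $r^*$. ∎

### 4.3 Performance Discussion

If $r_{k+1}>c\max\{r_k,r_0\}$, then $n_c=k$. At $\rho=0$, exact search then costs $\tilde O((k+M^\varepsilon)M^2d)$, whereas the scan in [1] compares up to $nm^2$ pairs of codes. If many sets lie within the factor $c$, part (a) remains correct but approaches the cost of brute force. Part (b) is unaffected.

The curve also improves on splitting the database into $n^\rho$ groups and using Indyk's trade-off in each. At $\sigma=\rho=1/2$, splitting gives base $2$ in the logarithm, while $\Lambda=9$.

These results are asymptotic. The additive constant in $c$ is large, and we make no experimental claims.

## 5. Optimality of the Trade-off

### 5.1 Search Trees

**Definition 5 (Search Tree).** A search tree is a binary tree of depth at most $H=n^{o(1)}$. Each leaf holds at most one database index. Each non-root node holds a predicate on queries, taken from a family of $2^b$ predicates with $b=n^{o(1)}$. The family may be random but is independent of the database. The tree and its choice of predicates may depend on the database arbitrarily. A query visits the root, and it visits each child of a visited node whose predicate it satisfies.

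Our filter has this form when $m=n^{o(1)}$ and vectors have $n^{o(1)}$-bit descriptions. An outer node has $M^{O(1)}$ listed tests, because each deletes at least $\tau^{1+\sigma}|S|$ sets. By Lemma 4(c), it has $M^{O(1)}$ cells that are not light, and the light children can be reached by binary search. Each stored cell can be named by a data vector and an index among that vector's active cells. An inner node has $M^{O(1)}$ tests, and its core can be stored as a balanced subtree.

### 5.2 A Hard Distribution

For a finite-valued random pair $(x,y)$, write $Tg(x)=\mathbb E[g(y)\mid x]$ and $T_0g=Tg-\mathbb Eg$. Norms are taken under the marginal laws. The next lemma is a version of the classical passage from a defective to a tight hypercontractive inequality [17].

**Lemma 7.** *For $1<p<s<\infty$, there is $\xi>0$ such that $\|T_0\|_{p\to s}\le\xi$ implies $\|T\|_{p\to s}\le1$.*

*Proof.* The operator $T_0$ has norm at most $2$ on $L^1$ and on $L^\infty$, and at most $\xi$ on $L^p$. By Riesz–Thorin interpolation, its $L^2$ norm is at most some $\xi'$ that tends to $0$ with $\xi$.

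It suffices to consider $g\ge0$ with $\mathbb Eg=1$. If $\|g\|_p\ge2$ and $\xi\le1/2$, then $\|Tg\|_s\le1+\xi\|g\|_p\le\|g\|_p$. So assume $\|g\|_p<2$.

Let $\psi_p(t)=t^2$ for $|t|\le1$, and $\psi_p(t)=|t|^p$ otherwise. For $t\ge-1$, the quantity $(1+t)^p-1-pt$ lies between two positive constant multiples of $\psi_p(t)$. The same holds with $s$ in place of $p$.

Split $g-1=h_1+h_2$, where $h_1$ is the part on which $|g-1|\le1$. Then

$$\Psi:=\|h_1\|_2^2+\|h_2\|_p^p=\Theta(\|g\|_p^p-1)=O(1).$$

Since $|T_0h_1|\le2$, we have $\mathbb E\psi_s(T_0h_1)=O(\xi'^2\Psi)$. Next, use $\psi_s(t)\le\sqrt\xi\,|t|+\xi^{-s/2}|t|^s$ and $\|h_2\|_1\le\Psi$ to obtain

$$\mathbb E\psi_s(T_0h_2)\le2\sqrt\xi\,\Psi+\xi^{s/2}\Psi^{s/p}=O(\sqrt\xi\,\Psi).$$

As $\psi_s(t+t')=O(\psi_s(t)+\psi_s(t'))$, it follows that $\|Tg\|_s^s-1=O((\xi'^2+\sqrt\xi)\Psi)$. For small $\xi$, this is at most $\|g\|_p^p-1\le\|g\|_p^s-1$. ∎

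**Lemma 8.** *Let $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$, and let $\lambda>\frac{\alpha\beta}{(1-\alpha)(1-\beta)}$. For large $m$, there are $j=\log_\lambda\ln m-O(1)$ and a random pair $x,y\in\{-2j,\dots,2j\}^m$ with the following properties.*

(a) *Always $\|x-y\|_\infty\le1$.*

(b) *$\|T\|_{1/\beta\to1/(1-\alpha)}\le1$.*

(c) *Independent draws from the two marginals are at distance at least $4j-1$, except with probability at most $e^{-m^{3/5}}$.*

*Proof.* The $m$ coordinates are independent copies of one pair, which we now define. Write $\lambda=(1+\eta)^2\frac{\alpha\beta}{(1-\alpha)(1-\beta)}$ with $\eta>0$. Starting from a small constant $\omega_1>0$, put

$$\omega_t=\begin{cases}\omega_{t-1}^{(1+\eta)\beta/(1-\alpha)},&t\text{ even},\\[2pt] \omega_{t-1}^{(1+\eta)\alpha/(1-\beta)},&t\text{ odd}.\end{cases}$$

Both exponents exceed $1$, and $\omega_{t+2}=\omega_t^\lambda$. Let $j$ be the largest integer with $\omega_{2j}\ge m^{-1/5}$.

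For $1\le t\le2j$, give probability $\omega_t$ to each of the edges $\{t-1,t\}$ and $\{1-t,-t\}$. The even endpoint is $x$ and the odd endpoint is $y$. Put the remaining probability, which is at least $1/2$, on $(0,0)$. Part (a) follows.

For independent draws, a coordinate has $x=2j$ and $y=1-2j$ with probability at least $m^{-2/5}$. This gives (c).

For (b), first consider one coordinate. Let $\|f\|_{1/\alpha}\le1$ and $\|g\|_{1/\beta}\le1$. Subtracting $f(0)$ and $g(0)$ preserves the covariance and leaves functions that vanish at $0$ and have norms at most $3$. These satisfy

$$|f(t)|\le3\Pr[x=t]^{-\alpha},\qquad |g(t)|\le3\Pr[y=t]^{-\beta},\qquad |\mathbb Ef|\le3\Pr[x\ne0]^{1-\alpha}.$$

The vertex $t\ge1$ has marginal probability at least $\omega_t$. So the edge $\{t-1,t\}$, for $t\ge2$, contributes at most $9\omega_{t-1}^{\eta\beta}$ to $|\mathbb Efg|$ when $t$ is even, and at most $9\omega_{t-1}^{\eta\alpha}$ when $t$ is odd. The negative edges are symmetric. By duality,

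$$\|T_0\|_{1/\beta\to1/(1-\alpha)}\le9\Pr[x\ne0]^{1-\alpha}+18\sum_{t\ge1}\omega_t^{\eta\min\{\alpha,\beta\}}.$$

This tends to $0$ with $\omega_1$, uniformly in $j$. Lemma 7 now proves (b) for one coordinate. A tensor product of contractions from $L^p$ to $L^s$ is a contraction when $p\le s$ [18], which proves (b) for $m$ coordinates. ∎

### 5.3 The Lower Bound

**Theorem 9.** *Fix $\sigma>0$, $\rho\in[0,1)$ and $\varepsilon\in(0,1)$. Let $m\ge\ln^2n$ and $c=(4-\varepsilon)\log_{\Lambda(\sigma,\rho)}\ln m$. There are a radius $r$ and a fixed collection of $O(m\log\log m)$ unit vectors for which no randomized search tree satisfies all of the following, on all databases and queries of $m$-sets from the collection:*

- *its expected size is at most $n^{1+\sigma+o(1)}$;*
- *each set within $r$ of the query is held by a visited leaf with probability at least $1/2$;*
- *a query with no set within $cr$ visits at most $n^{\rho+o(1)}$ nodes in expectation.*

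*Proof.* **Parameters.** For $\theta>0$, put $\beta=\theta/(1+\theta)$ and $\alpha_0=(1+\sigma)(1-\beta)+\rho\beta$. Then $\alpha_0+\beta>1$, and

$$\frac{\alpha_0\beta}{(1-\alpha_0)(1-\beta)}=\frac{1+\sigma+\rho\theta}{1-\rho-\sigma/\theta}.$$

For $\rho>0$, equation (1) shows that this equals $\Lambda$ at $\theta=\sqrt{\sigma\Lambda/\rho}$. For $\rho=0$, it tends to $\Lambda$ as $\theta\to\infty$. In both cases the denominator on the right is positive, so $\alpha_0<1$. We may therefore apply Lemma 8 with $\alpha=\alpha_0+3\zeta$ for a small $\zeta>0$, and with $\lambda$ so close to $\Lambda$ that $4/\ln\lambda>(4-\varepsilon)/\ln\Lambda$.

**The instance.** With $\phi=j^{-2}$, represent $x$ by the set

$$V(x)=\{\cos(\phi x_t)e_{2t-1}+\sin(\phi x_t)e_{2t}:1\le t\le m\}.$$

For large $m$, we have $\operatorname{Haus}(V(x),V(y))=2\sin(\phi\|x-y\|_\infty/2)$. Let $r=2\sin(\phi/2)$. Then $\|x-y\|_\infty\ge4j-1$ implies Hausdorff distance greater than $cr$.

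Draw the database $x^1,\dots,x^n$ independently from the first marginal, and let $\nu$ be the second marginal. Suppose that a tree as in the statement exists. Let $U_u$ be the set of queries that visit node $u$.

By Lemma 8(c), an independent query from $\nu$ has a set within $cr$ with probability $n^{-\omega(1)}$. Since the expected size is polynomial on every database, $\mathbb E\sum_u\nu(U_u)\le n^{\rho+o(1)}$. Hölder's inequality then gives

$$\mathbb E\sum_u\nu(U_u)^\beta\le n^{(1+\sigma)(1-\beta)+\rho\beta+o(1)}=n^{\alpha_0+o(1)}.\tag{3}$$

**Exceptional points.** Call $x$ *exceptional* for a region $U$ if $T\mathbf 1_U(x)>n^{1-\alpha}\nu(U)^\beta$. For fixed $U$, Lemma 8(b) and Markov's inequality bound the probability of this event by $1/n$.

Put $b'=(b+1)H+4$. A fixed region has $b'$ or more exceptional database points with probability at most $1/b'!\le2^{1-b'}$. There are at most $2^{(b+1)H}$ conjunctions of at most $H$ predicates. So with probability at least $7/8$, every $U_u$ has fewer than $b'$ exceptional points. Fix such an outcome.

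**Routing.** Give each index $i$ one unit of mass, spread over queries according to the law of $y$ given $x^i$. Whenever a query visits a leaf holding $i$, route its mass from the root to the first such leaf. Let $W_u(i)$ be the mass of $i$ passing through $u$, and let $W_u=\sum_iW_u(i)$. Then

$$W_u(i)\le T\mathbf 1_{U_u}(x^i),\qquad\sum_uW_u\le(H+1)n.$$

Put $L=n^\zeta$. On each route of $i$, let $v$ be the first node with $W_v(i)\ge W_v/L$. It exists because the leaf has this property. If $v$ is the root, the total routed mass is at most $L$. Otherwise, let $u$ be the parent of $v$. There are three cases.

1. $W_v<W_u/L$. Such routes carry total mass at most $2(H+1)n/L$.
2. $x^i$ is exceptional for $U_u$. Since $W_u(i)<W_u/L$, such routes carry at most $b'(H+1)n/L$.
3. Neither holds. Then the route passes through a node $u$ with $W_u\le L^2W_v(i)\le L^2n^{1-\alpha}\nu(U_u)^\beta$.

The expected total routed mass is at least $n/2$, and the excluded outcomes contribute at most $n/8$. By (3),

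$$\frac n2\le\frac n8+L+\frac{(b'+2)(H+1)n}{L}+n^{1+2\zeta-\alpha+\alpha_0+o(1)}=\frac n8+o(n),$$

a contradiction. ∎

## 6. Conclusions

Exact top-$k$ Hausdorff search needs no separation hypothesis. With space exponent $1+\sigma$ and filtering exponent $\rho$, it suffices to evaluate the sets within a factor $(4+\varepsilon)\log_\Lambda\ln M+O(1)$ of the $k$-th distance, in any dimension. For $\ln^2n\le m\le n^{o(1)}$, no search-tree filter improves the leading term. The lower bound does not cover unrestricted data structures, and we leave open whether they can do better.

## References

1. Y. Li, S. Wang, Z. Chen, S. Chen, Z. Peng. Approximate vector set search inspired by fly olfactory neural system. arXiv:2412.03301.
2. A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time–space trade-offs for approximate near neighbors. SODA 2017.
3. M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG 2004.
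4. M. Kapralov. Smooth tradeoffs between insert and query complexity in nearest neighbor search. PODS 2015.
5. J. Engels, B. Coleman, V. Lakshman, A. Shrivastava. DESSERT: An efficient algorithm for vector set search with vector set queries. NeurIPS 2023.
6. L. Dhulipala, M. Hadian, R. Jayaram, J. Lee, V. Mirrokni. MUVERA: Multi-vector retrieval via fixed dimensional encodings. NeurIPS 2024.
7. R. Jayaram, H. Lin, V. Mirrokni, D. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393.
8. M. Farach-Colton, P. Indyk. Approximate nearest neighbor algorithms for Hausdorff metrics via embeddings. FOCS 1999.
9. P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. J. Comput. Syst. Sci. 63, 2001.
10. P. Indyk. Approximate nearest neighbor algorithms for Fréchet distance via product metrics. SoCG 2002.
11. T. M. Chan. Orthogonal range searching in moderate dimensions: $k$-d trees and range trees strike back. SoCG 2017.
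12. N. White, T. Zhang. Approximate nearest neighbor in ultra-high dimensional $\ell_\infty$. arXiv:2609.09427.
13. A. Andoni, D. Croitoru, M. Pătraşcu. Hardness of nearest neighbor under L-infinity. FOCS 2008.
14. M. Kapralov, R. Panigrahy. NNS lower bounds via metric expansion for $\ell_\infty$ and EMD. ICALP 2012.
15. A. Andoni, I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. SoCG 2016.
16. D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6, 1956.
17. J. Glimm. Boson fields with nonlinear self-interaction in two dimensions. Comm. Math. Phys. 8, 1968.
18. W. Beckner. Inequalities in Fourier analysis. Ann. of Math. 102, 1975.
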